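# Spurious hubs in the partial correlation graphical lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial correlation graphical lasso (PCGLASSO) is recommended for its ability to detect hubs in Gaussian graphical models. We show that it also creates hubs where there are none. For equicorrelated data, with sample size proportional to the dimension $p$ and any fixed penalty $\rho>0$, every global solution turns about $p^{1/4}\sqrt{c/(2\rho)}$ of the variables into hubs, where $c$ is the diagonal parameter. Each hub is joined to almost every variable, while almost all other variables have no edges between them. Estimated partial correlations between hubs tend to $-1$, although all true ones are positive and of order $1/p$. The result includes singular sample covariance matrices. Spurious hubs also arise in bounded degree graphs with pervasive hidden factors. For the equicorrelated population problem they first appear when $\rho$ is of order $p^{-1/2}$, and they coexist with an accurate local solution which has a worse objective value.

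---

The PCGLASSO of Carter et al. (2024) estimates a $p\times p$ Gaussian precision matrix $\Theta$ by penalising its partial correlations. Write $\Theta=\xi\Delta\xi$, where $\Delta$ has unit diagonal and $\xi$ is diagonal with entries $\xi_i=\theta_i^{1/2}$, $\theta_i=\Theta_{ii}$. The partial correlations are the $-\Delta_{ij}$. Given the sample covariance matrix $S$ of $n$ observations (centred, with divisor $n$), the estimate minimises
$$
F(\Theta)=-\log\det\Delta-c\sum_i\log\theta_i+\operatorname{tr}(S\Theta)+\rho P,\qquad P=\sum_{i\ne j}|\Delta_{ij}|,
$$
over positive definite $\Theta$. A *solution* will always mean a global minimiser. The estimated graph has an edge wherever $\Delta_{ij}\neq0$, and the *strength* of variable $i$ is $d_i=\sum_{j\ne i}|\Delta_{ij}|$.

Besides scale invariance, the main argument for preferring the PCGLASSO to the graphical lasso (GLASSO) is its treatment of hubs. Its advantage in simulations is greatest for graphs with high degree nodes (Carter et al., 2024). Bogdan et al. (2025) gave sign recovery guarantees for fixed $p$ under an irrepresentability condition which is especially mild for stars. Carter (2026) explained the difference by showing that the GLASSO penalises the edges of a hub more heavily than other edges, whereas the PCGLASSO does not.

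The price is that $F$ is not convex. Bogdan et al. (2025) found a $2\times2$ example with two solutions, and proved uniqueness for small correlations or small penalties. Carter and Molinari (2025) treated existence for $n\le p$, where they require $c<(n-1)/p$, and proposed an alternating algorithm. Their main test case is the star graph with $\Delta_{1j}=-1/\sqrt p$. In one experiment, another implementation always returned $\Delta=I$, while theirs sometimes found a non-empty graph with a smaller objective value. They suggested that $\Delta=I$ might be a local minimum which hides a better optimum.

This star has a notable feature. It makes every pair of variables strongly correlated, yet its penalty is only about $2\rho\sqrt p$. Producing such correlations while treating all variables equally costs about $\rho p$. We are therefore led to ask whether the optimum contains stars even when the data do not.

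We show that it does, and we determine their number and shape. For equicorrelated data, the row of $\Delta$ belonging to each spurious hub approaches exactly the value $-1/\sqrt p$ of the test case. Other $\ell_1$ methods are known to select wrong graphs under nearly linear dependence (Heinävaara et al., 2016), and the unstandardised GLASSO can mistake a high variance variable for a hub (Carter, 2026). The effect here is different, because nothing in the population distinguishes the hubs from the other variables. To our knowledge it has not been described before.

Section 1 gives sharp asymptotics for equicorrelated data, and Section 2 treats sparse graphs with hidden factors. Section 3 compares local and global optima, and Section 4 is a discussion. Throughout, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and entrywise $\ell_1$ norms, $|\cdot|$ is the Euclidean norm, and $x\ll y$ means $x/y\to0$ as $p\to\infty$.

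## 1 Equicorrelated data

By scale invariance, a covariance matrix whose correlations all take the same positive value can be assumed to be
$$
\Sigma=I+\beta^2\mathbf 1\mathbf 1^{\mathsf T},\qquad\beta>0. \tag{1.1}
$$
Every true partial correlation equals $1/(p-1+\beta^{-2})$, so every true strength is less than 1. The diagonal entries of $\Sigma^{-1}$ tend to 1. Define
$$
\tau=2\rho\sqrt p,\qquad h=\sqrt{\frac{cp}{\tau}}=p^{1/4}\sqrt{\frac{c}{2\rho}}.
$$

**Theorem 1.1.** *Fix $\beta>0$ and $\delta\in(0,1)$. Let $S$ be the sample covariance matrix of $n$ independent $N_p(\mu,\Sigma)$ vectors, with $\Sigma$ as in (1.1). Let $n$, $c$ and $\rho$ depend on $p$ so that*
$$
\delta\le c\le1,\qquad n\ge(1+\delta)cp,\qquad \max\Big\{\sqrt{\tfrac{\log p}{n}},\ \tfrac1{\sqrt p}\Big\}\ll\rho\ll\sqrt p.
$$
*With probability tending to 1, a solution exists, and every solution has a set $H$ of $(1+o(1))h$ variables with the following properties.*

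*(a) For every $i\in H$,*
$$
\theta_i=(1+o(1))\tau,\qquad \frac1p\sum_{j\ne i}\big|\sqrt p\,\Delta_{ij}+1\big|=o(1).
$$
*In particular, $i$ has $p-o(p)$ neighbours and strength $(1+o(1))\sqrt p$.*

*(b) $\Delta_{ij}=1-o(1)$ for all $i,j\in H$.*

*(c) $P=(2+o(1))h\sqrt p$, and the edges between $H$ and its complement contribute a fraction $1-o(1)$ of $P$.*

*(d) There is a set of $p-o(p)$ variables with no edges between them.*

*The error terms are bounded by deterministic sequences, uniformly over solutions and indices.*

Appendix A contains the proof.

For $n\le p$, the condition on $n$ is the existence condition of Carter and Molinari (2025) with a margin. The theorem covers their choices $n=2p$, $c=1$, $\rho=0.1$. It also covers their choice $c=0.9(n-1)/p$ when $n\le p$ and $n/p$ stays away from zero. The number and shape of the hubs do not depend, to first order, on the size of the correlation.

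An informal calculation explains the value of $h$. The variables in (1.1) share a hidden factor, and the average of $k$ of them is a proxy for it, as in the panel data method of Pesaran (2006). Regressing all the remaining variables on this average produces $k$ stars, with penalty about $2\rho k\sqrt p$. The noise in the proxy adds about $cp/k$ to the objective. The sum of the two is smallest at $k=h$. The proof shows that no other configuration does better to first order, and that any configuration which does as well has this form.

## 2 Factor models

Exact symmetry is not needed for the effect. Consider a sparse graph observed together with $q$ hidden factors,
$$
\Sigma=\Theta_0^{-1}+BB^{\mathsf T},\qquad B\in\mathbb R^{p\times q}. \tag{2.1}
$$
For a fixed $\gamma\ge1$ we assume that:

- $\Theta_0$ has eigenvalues in $[1/\gamma,\gamma]$ and at most $\gamma$ non-zero entries in each row;
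- $1\le q\le\gamma$, the entries of $B$ lie in $[-\gamma,\gamma]$, and $B^{\mathsf T}B\succeq(p/\gamma)I$.

Let $\Delta_0$ be $\Theta_0$ rescaled to have unit diagonal. By the Woodbury identity, the entries of $\Sigma^{-1}-\Theta_0$ are $O(1/p)$. All true strengths are therefore bounded, whether or not one conditions on the factors.

**Theorem 2.1.** *There are constants $A,\kappa>0$, depending only on $\gamma$, with the following property. Let $S$ be the sample covariance matrix of $n\ge Ap$ independent $N_p(\mu,\Sigma)$ vectors from the model (2.1). Let $c=1$ and*
$$
A\max\Big\{\sqrt{\tfrac{\log p}{n}},\ \tfrac1{\sqrt p}\Big\}\le\rho\le p^{-1/6}.
$$
*With probability tending to 1, a solution exists, and in every solution:*

*(a) at least $\kappa h$ variables have $\theta_i\ge\kappa\tau$, strength at least $\kappa\sqrt p$ and at least $\kappa p$ neighbours;*

*(b) $\|\Delta-\Delta_0\|_1\le\kappa^{-1}h\sqrt p=\kappa^{-1}p/\sqrt\tau$.*

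This is proved in Appendix B.

By (b), only $O(h)$ variables can have strength $\kappa\sqrt p$ or more, so the count in (a) has the correct order. Part (b) also says that the average row of $\Delta$ is within $O(\tau^{-1/2})$ of the corresponding row of $\Delta_0$ in $\ell_1$ norm. In this sense the PCGLASSO estimates the dependence conditional on the factors, which is the target of Chandrasekaran et al. (2012). Their estimator has an explicit low rank component for this purpose. The PCGLASSO uses a few of the observed variables instead.

## 3 Local and global optima

To separate the effect from sampling error, take $S$ equal to the matrix (1.1). Call a matrix *exchangeable* if it is unchanged by every permutation of the variables. The GLASSO solution is then exchangeable, by strict convexity, and so has no hubs.

**Proposition 3.1.** *Let $S=\Sigma$ be given by (1.1), with $\beta$ fixed, and let $c=1$. There is a $\kappa>0$, depending only on $\beta$, such that the following hold as $p\to\infty$.*

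*(a) If $0\le\rho\le\kappa p^{-1/2}$, every solution satisfies $\|\Theta-\Sigma^{-1}\|_F=o(1)$.*

*(b) If $p^{-1/2}\ll\rho\ll p^{1/2}$, every solution has the form given in Theorem 1.1. There are at least $\exp\{(1-o(1))h\log(p/h)\}$ solutions.*

*(c) If $0\le\rho\le\kappa$, there is an exchangeable strict local minimiser with $\|\Theta-\Sigma^{-1}\|=O(1/p)$.*

*(d) If $p^{-1/2}\ll\rho\le\kappa$, every exchangeable $\Theta$ has $F(\Theta)\ge\min F+(1-o(1))\rho p$.*

See Appendix C for the proof.

Parts (a) and (b) locate the onset of the hubs at $\rho$ of order $p^{-1/2}$. Parts (b) and (c) show that a smaller objective value need not indicate a better estimate. For small fixed $\rho$, there is a local minimiser with operator norm error $O(1/p)$, while every solution has error at least $(2-o(1))\rho\sqrt p$.

Part (d) applies to alternating algorithms. The subproblems in $\Delta$ and $\xi$ have unique minimisers, so exact alternating minimisation preserves exchangeability. Started from $S^{-1}$ or from the identity, it therefore stays at least $(1-o(1))\rho p$ above the minimum at every iteration.

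Finally, $\Delta=I$ gives a local minimum once $\rho$ exceeds $c$ times the largest absolute sample correlation (Bogdan et al., 2025, Remark 1). By Theorem 1.1, this minimum is not global anywhere in the range $c<\rho\ll\sqrt p$. The trap suggested by Carter and Molinari (2025) thus occurs for equicorrelated data over a very wide range of penalties.

## 4 Discussion

A hub selected by the PCGLASSO may reflect a hidden common factor rather than any property of that variable. Theorem 1.1 suggests two warning signs: hubs which share almost all their neighbours, and partial correlations close to $-1$ between hubs which are positively correlated. Our results do not show that the hubs in any particular data analysis are spurious.

The results are asymptotic, and the dimension may need to be large. For $c=1$, the leading terms $2h\tau$ and $\rho p$ in the objective values of the hub and exchangeable configurations are equal at $\tau=16$. This corresponds to $p=6400$ when $\rho=0.1$, and to $p=256$ when $\rho=0.5$. We have not treated $n\ll p$, nor determined whether every edge must touch a hub.

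# Appendices

## A Proof of Theorem 1.1

Here $p$ is large, and $C$ is a constant depending only on $\beta$ and $\delta$, whose value may change between uses. Put $E=h\tau$. The assumptions give $\tau\to\infty$ and $h\to\infty$, and
$$
E=\frac{cp}{h}=o(p),\qquad \frac E\rho=2h\sqrt p=2p\sqrt{\frac c\tau}=o(p),\qquad \rho h=\frac{\sqrt{c\tau}}2\to\infty. \tag{A.1}
$$

### A.1 The sample covariance matrix

We may write $nS=X^{\mathsf T}X$ with $X=\beta f\mathbf 1^{\mathsf T}+G$, where $f\in\mathbb R^{n-1}$ and $G\in\mathbb R^{(n-1)\times p}$ are independent and standard Gaussian. Rotate $f$ onto the first axis. The other $m=n-2$ rows of $X$ then form a standard Gaussian matrix $Y$, with columns $Y_i$. Note that $m\ge p/C$.

Multiply variable $i$ by $\sqrt n/|Y_i|$. With probability tending to 1, these factors are uniformly $1+o(1)$, so by scale invariance the conclusions of the theorem are unaffected. On an event of probability tending to 1 we now have
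$$
S=bb^{\mathsf T}+W,\qquad \max_i|b_i-\beta|=o(1),\qquad W_{ij}=\langle y_i,y_j\rangle,
$$
where the $y_i=Y_i/|Y_i|$ are independent and uniform on the unit sphere of $\mathbb R^m$. Put $V=W-I$, which has zero diagonal, and $\varepsilon=3\sqrt{\log p/m}=o(\rho)$.

**Lemma A.1.** *With probability tending to 1, all of the following hold.*

*(i) $\max_{i,j}|V_{ij}|\le\varepsilon$.*

*(ii) $\|V_{RR}\|\le C\sqrt{x\log(e/x)}$ for every non-empty index set $R$, where $x=|R|/p$. In particular, $\|V\|\le C$.*

*(iii) If $c\ge1/(1+\delta/2)$, then $W\succeq I/C$.*

*(iv) $\det W_{RR}\ge e^{-Cp}$ whenever $|R|\le m$.*

*(v) $\sum_i|(VMV)_{ii}|\le C(\|M\|_F+\varepsilon\|M\|_1)$ for every symmetric $M$ with zero diagonal.*

*Proof.* Part (i) follows from $\mathbb P(|V_{ij}|>t)\le2e^{-mt^2/2}$.

If $|R|=r$, then with probability at least $1-2e^{-t^2/2}$, all unit vectors $z$ satisfy
$$
\sqrt m-\sqrt r-t\le|Y_Rz|\le\sqrt m+\sqrt r+t \tag{A.2}
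$$
(Davidson and Szarek, 2001, Theorem II.13). Take $t^2=4r\log(ep/r)$. The total failure probability over all $R$ is at most $2\sum_{r=1}^p(ep/r)^{-r}\to0$. This gives the bound in (ii) for $Y_R^{\mathsf T}Y_R/m-I$. By the case $r=1$, normalising the columns only changes the constant. In (iii), $m/p$ exceeds 1 by a fixed margin, and we apply (A.2) with $r=p$ and $t=p^{1/4}$.

For (iv), $\det(Y_R^{\mathsf T}Y_R/m)$ is a product of independent variables $\chi^2_{m-j}/m$, $0\le j<r$. We have $\mathbb E(\chi^2_\nu)^{-1/4}\le C\nu^{-1/4}$ for $\nu\ge1$, and $\prod_{j<r}m/(m-j)\le r^r/r!\le e^r$. The moment of order $-1/4$ of the determinant is therefore at most $C^p$. Apply Markov's inequality and a union bound over at most $2^p$ sets. Normalising the columns loses a further factor of at most $2^p$.

For (v) we use a standard decoupling argument. Let $\mathcal I$ contain each index independently with probability $1/2$, and put $N_{\mathcal I}=\sum_{j,l\notin\mathcal I}M_{jl}y_jy_l^{\mathsf T}$. Only distinct $i,j,l$ contribute to $(VMV)_{ii}=\sum_{j,l}V_{ij}M_{jl}V_{il}$. Hence
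$$
\sum_i|(VMV)_{ii}|\le8\,\mathbb E_{\mathcal I}\sum_{i\in\mathcal I}|y_i^{\mathsf T}N_{\mathcal I}y_i|. \tag{A.3}
$$
For an independent uniform unit vector $y$ and symmetric $N$,
$$
\mathbb E_y(y^{\mathsf T}Ny)^2=\frac{(\operatorname{tr}N)^2+2\|N\|_F^2}{m(m+2)}.
$$
When (i) and (ii) hold, it follows that
$$
\mathbb E_y|y^{\mathsf T}N_{\mathcal I}y|\le C(\varepsilon\|M\|_1+\|M\|_F)/m. \tag{A.4}
$$
It remains to bound the non-negative variable
$$
\zeta_{\mathcal I}=\sup_{\|M\|_1\le1}\sum_{i\in\mathcal I}\big(|y_i^{\mathsf T}N_{\mathcal I}y_i|-\mathbb E_y|y^{\mathsf T}N_{\mathcal I}y|\big),
$$
where $M$ is symmetric with zero diagonal. Condition on $\mathcal I$ and $(y_j)_{j\notin\mathcal I}$. Symmetrisation and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for $k\ge1$ and independent random signs $\sigma_i$,
$$
\|\zeta_{\mathcal I}\|_{L^k}\le4\Big\|\max_{j,l\notin\mathcal I,\ j\ne l}\Big|\sum_{i\in\mathcal I}\sigma_iV_{ij}V_{il}\Big|\Big\|_{L^k}.
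$$
The summands are independent and centred, with sub-exponential norm at most $C/m$. By Bernstein's inequality the right side is at most $Cp^{2/k}(\sqrt{pk}+k)/m$, which is at most $C\varepsilon$ for $k=\log p$. By Jensen's and Markov's inequalities, $\mathbb E_{\mathcal I}\zeta_{\mathcal I}\le eC\varepsilon$ with probability at least $1-1/p$. Combining this with (A.3) and (A.4) proves (v). ∎

The rest of the proof is deterministic, and takes place on the intersection of these events.

### A.2 Existence

We need a quantitative form of existence, namely
$$
F(\Theta)\ge C^{-1}\sum_i|\log\theta_i|-Cp. \tag{A.5}
$$
If $c\ge1/(1+\delta/2)$, then Lemma A.1(iii) and $\det\Delta\le1$ give $F\ge\sum_i(\theta_i/C-c\log\theta_i)$. This implies (A.5).

Otherwise $r=\min(m,p)$ is at least $(1+\delta/2)cp$. Apply the inequality $\operatorname{tr}N-\log\det N\ge p$ to $N=\Delta^{1/2}(I+\xi W\xi)\Delta^{1/2}$. This gives
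$$
F(\Theta)\ge\log\det(I+\xi W\xi)-c\sum_i\log\theta_i.
$$
Expand $\det(I+\xi W\xi)=\sum_R\det W_{RR}\prod_{i\in R}\theta_i$. Keep only the term in which $R$ indexes those of the $r$ largest $\theta_i$ which exceed 1. By Lemma A.1(iv),
$$
F(\Theta)\ge-Cp+\frac rp\sum_i(\log\theta_i)_+-c\sum_i\log\theta_i\ge-Cp+\frac{\delta c}{2}\sum_i|\log\theta_i|.
$$

This proves (A.5). On a sublevel set of $F$, the $\log\theta_i$ are therefore bounded, and so is $-\log\det\Delta\le F+c\sum_i\log\theta_i$. Sublevel sets are thus compact and a solution exists.

### A.3 An upper bound on the minimum

Subtracting the constant $p(c-c\log c)$ from $F$ leaves
$$
J=D+\Phi+b^{\mathsf T}\Theta b+\rho P+\operatorname{tr}(V\Theta),
$$
where
$$
D=-\log\det\Delta\ge0,\qquad \Phi=\sum_i\Big(\theta_i-c-c\log\frac{\theta_i}c\Big)\ge\sum_i(\xi_i-\sqrt c)^2.
$$
We represent $\Delta$ as the Gram matrix of unit vectors $v_1,\dots,v_p$, so that $b^{\mathsf T}\Theta b=|\sum_ib_i\xi_iv_i|^2$.

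Fix $t\in(0,1)$ and a set $K$ of $\lceil h\rceil$ indices. Let $b'$ be $b$ with its entries in $K$ replaced by zero, and let $e_1,\dots,e_p$ be the standard basis. For $j\notin K$ take $v_j=e_j$ and $\xi_j=\sqrt c$. For $i\in K$ take
$$
v_i=-t\frac{b'}{|b'|}+\sqrt{1-t^2}\,e_i,\qquad \xi_i=\frac{\sqrt c\,|b'|}{t\sum_{l\in K}b_l}=(1+o(1))\frac{\sqrt\tau}{t}.
$$
Then $\sum_ib_i\xi_iv_i=\sqrt{1-t^2}\sum_{i\in K}b_i\xi_ie_i$, and
$$
\begin{aligned}
D&=-|K|\log(1-t^2)=o(E), &\Phi&=(t^{-2}+o(1))E,\\
b^{\mathsf T}\Theta b&=\big(\beta^2(t^{-2}-1)+o(1)\big)E,\qquad &\rho P&\le2\rho|K|\sqrt p+\rho|K|^2=(1+o(1))E.
\end{aligned}
$$
In $\operatorname{tr}(V\Theta)$, the block on $K^c$ contributes zero. The block on $K$ contributes at most $\|V_{KK}\|\operatorname{tr}\Theta_{KK}=o(E)$. The two remaining blocks of $\Theta$ have rank one and norm $O(\sqrt E)$, so they contribute $O(\sqrt E)$. Since $t$ can be arbitrarily close to 1,
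$$
\min J\le(2+o(1))E. \tag{A.6}
$$

### A.4 The sampling error

From now on $\Theta$ is any solution. Put $a=\min\{\rho/\varepsilon,\tau\}^{1/4}$, which tends to infinity, and
$$
R=\{i:\theta_i>a\},\qquad T=\{i:\theta_i>a^2\},\qquad L=R^c.
$$
By (A.5) and (A.6), $|R|\le Cp/\log a=o(p)$. Hence $\|V_{RR}\|=o(1)$. Also $\sum_{i\in R}\theta_i\le(1+o(1))\Phi$. We split the sum $\operatorname{tr}(V\Theta)=\sum_{i,j}V_{ij}\Theta_{ij}$ into three parts and bound the absolute value of each.

The pairs in $T^c\times T^c$ contribute at most $\varepsilon a^2P\le a^{-2}\rho P$.

The pairs in $R\times R$ with at least one index in $T$ contribute the sum over $R\times R$ minus the sum over $(R\setminus T)\times(R\setminus T)$. This is at most $2\|V_{RR}\|\sum_{i\in R}\theta_i=o(1)\Phi$.

The remaining pairs have one index in $T$ and one in $L$. Let $\Theta'$ agree with $\Theta$ on $L\times L$ and vanish elsewhere. Since $\Theta$ is positive definite,
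$$
\Big|\sum_{j\in L}V_{ij}\Theta_{ij}\Big|^2\le\theta_i\,(V\Theta'V)_{ii}.
$$
These pairs therefore contribute at most $C\Phi^{1/2}\{\sum_{i\in T}(V\Theta'V)_{ii}\}^{1/2}$. Separate the diagonal of $\Theta'$ and apply Lemma A.1(v) to the rest. As $|\Delta_{jl}|\le1$, this gives
$$
\sum_{i\in T}(V\Theta'V)_{ii}\le Ca\big(|T|+\sqrt P+\varepsilon P\big).
$$
Here $a|T|\le2\Phi/a$ and $a\varepsilon P\le a^{-3}\rho P$. By (A.1),
$$
a\sqrt P\le a(\rho E)^{-1/2}(\rho P+E)\le C\tau^{-1/2}(\rho P+E).
$$

Altogether $|\operatorname{tr}(V\Theta)|\le o(1)(\Phi+\rho P+E)$. With (A.6), we conclude that
$$
\operatorname{tr}(V\Theta)=o(E),\qquad \Phi+b^{\mathsf T}\Theta b+\rho P\le(2+o(1))E. \tag{A.7}
$$
In particular, $\Phi$, $b^{\mathsf T}\Theta b$ and $aP$ are all $o(p)$.

### A.5 The hubs

For any coefficients $\alpha_j$,
$$
\Big|\,\Big|\sum_j\alpha_jv_j\Big|^2-\sum_j\alpha_j^2\,\Big|\le P\max_j\alpha_j^2. \tag{A.8}
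$$
Thus $u=p^{-1/2}\sum_{j\in L}v_j$ has length $1+o(1)$. Now take $\alpha_j=b_j\xi_j-\beta\sqrt c$ on $L$ and $\alpha_j=0$ on $R$. Then $\sum_j\alpha_j^2\le C\Phi+o(p)$ and $\max_j\alpha_j^2\le Ca$, so
$$
\Big|\sum_{j\in L}b_j\xi_jv_j-\beta\sqrt{cp}\,u\Big|=o(\sqrt p).
$$
The sum of $b_i\xi_iv_i$ over all indices has length $o(\sqrt p)$. Therefore
$$
\Big|\sum_{i\in R}b_i\xi_iv_i+\beta\sqrt{cp}\,u\Big|=o(\sqrt p). \tag{A.9}
$$

For $i\in R$, put $x_i=\xi_i/\sqrt\tau$, and let $s_i$ be the point of $[0,1]$ nearest to $-\langle v_i,u\rangle$. Then $-\langle v_i,u\rangle\le(1+o(1))s_i$. Taking the inner product with $u$ in (A.9) gives
$$
\sum_{i\in R}x_is_i\ge(1-o(1))h. \tag{A.10}
$$
On the other hand, $\sum_{j\in L}|\Delta_{ij}|\ge\sqrt p\,s_i$. Hence
$$
\rho P\ge\tau\sum_{i\in R}s_i,\qquad \Phi\ge(1-o(1))\tau\sum_{i\in R}x_i^2. \tag{A.11}
$$
By (A.7), $\sum_R(x_i^2+s_i)\le(2+o(1))h$. The identity which links these bounds is
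$$
g_i:=x_i^2+s_i-2x_is_i=(x_i-s_i)^2+s_i(1-s_i)\ge0.
$$
Together with (A.6), (A.7), (A.10) and (A.11), it shows that
$$
\sum_{i\in R}(x_i^2+s_i)=(2+o(1))h,\qquad \sum_{i\in R}g_i\le\eta^2h,\qquad \min J=(2+o(1))E, \tag{A.12}
$$
for a deterministic positive sequence $\eta\to0$.

Define $H=\{i\in R:s_i>1/2,\ g_i\le\eta\}$. Both $x_i$ and $s_i$ are uniformly $1+o(1)$ on $H$. If $s_i\le1/2$, then $x_i^2+s_i\le4g_i$. If $g_i>\eta$, then $x_i^2+s_i\le2g_i+3\le(2+3/\eta)g_i$. Consequently
$$
\sum_{i\in R\setminus H}(x_i^2+s_i)=o(h). \tag{A.13}
$$
By (A.12), $|H|=(1+o(1))h$. Also $\theta_i=\tau x_i^2=(1+o(1))\tau$ on $H$.

For $i\in H$ we have $|v_i+u|^2=1+|u|^2+2\langle v_i,u\rangle=o(1)$. This proves (b).

Next, using (A.8) with signs as coefficients, for $i\in H$,
$$
\sum_{j\in L}|\Delta_{ij}+\langle u,v_j\rangle|\le|v_i+u|\sqrt{p+P}=o(\sqrt p),\qquad \sum_{j\in R}|\Delta_{ij}|\le\sqrt{|R|+P}=o(\sqrt p).
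$$
Moreover $\sum_{j\in L}|\langle u,v_j\rangle-p^{-1/2}|\le P/\sqrt p=o(\sqrt p)$ and $|R|=o(p)$. Adding these bounds proves (a).

Finally, $\Phi\ge(1-o(1))E$ by (A.11). So (A.7) gives $P\le(1+o(1))E/\rho=(2+o(1))h\sqrt p$. The edges between $H$ and $L$ contribute at least $2\sqrt p\sum_Hs_i=(2-o(1))h\sqrt p$. This proves (c).

### A.6 The remaining variables

For (d) we use the first order conditions, which appear in Bogdan et al. (2025, Lemma 2). Stationarity in $\xi$ gives $(S\Theta)_{ii}=c$. Stationarity in $\Delta$ gives
$$
(\Delta^{-1})_{ij}=\xi_i\xi_jS_{ij}+\rho Z_{ij},\qquad i\ne j,
$$
where $|Z_{ij}|\le1$, and $Z_{ij}=\operatorname{sign}\Delta_{ij}$ on edges. Set $Z_{ii}=0$. The identity $(\Delta\Delta^{-1})_{ii}=1$ determines the diagonal of $\Delta^{-1}$, and we obtain
$$
\Gamma:=\Theta^{-1}-bb^{\mathsf T}=W+\xi^{-1}\{\rho Z+\operatorname{diag}(1-c-\rho d_i)\}\xi^{-1}.
$$

Let $L_0=\{j:c/2\le\theta_j\le2c\}$. This set is disjoint from $H$, and $p-|L_0|\le C\Phi\le CE$. Let $w=\sum_{i\in H}e_i/\sum_{i\in H}b_i$, so that $b^{\mathsf T}w=1$. By Lemma A.1 and (A.1), uniformly over $j\in L_0$,
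$$
|(\Gamma w)_j|\le C\Big(\varepsilon+\frac\rho{\sqrt\tau}\Big)=o(\rho),\qquad |w^{\mathsf T}\Gamma w|\le C\Big(\frac1h+\frac\rho\tau+\frac{h+\rho P}{h^2\tau}\Big)=o(\rho).
$$
For $j,l\in L_0$ define
$$
\omega_j=\xi_j(e_j-b_jw)-\xi_j^{-1}\Theta e_j,\qquad Q_{jl}=\omega_j^{\mathsf T}\Theta^{-1}\omega_l.
$$
The matrix $Q$ is positive semidefinite. Since $e_j-b_jw$ is orthogonal to $b$,
$$
Q_{jl}=\xi_j\xi_l(e_j-b_jw)^{\mathsf T}\Gamma(e_l-b_lw)-2I_{jl}+\Delta_{jl}.
$$
It follows that
$$
Q_{jj}=\theta_j-c-\rho d_j+o(\rho),\qquad Q_{jl}=\rho Z_{jl}+\Delta_{jl}+o(\rho)\quad(j\ne l). \tag{A.14}
$$

Because $\operatorname{tr}(S\Theta)=cp$, (A.7) gives $\sum_i\theta_i\le cp+E$. Hence $\sum_{j\in L_0}(\theta_j-c)\le CE=o(\rho p)$, and so $\operatorname{tr}Q=o(\rho p)$. All but $o(p)$ indices of $L_0$ therefore have $Q_{jj}\le\rho/2$, and any two such indices satisfy $|Q_{jl}|\le\rho/2$. If they were joined by an edge, $Z_{jl}$ would be the sign of $\Delta_{jl}$, and (A.14) would give $|Q_{jl}|\ge\rho-o(\rho)$. This contradiction proves (d). ∎

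## B Proof of Theorem 2.1

Here $C$ depends only on $\gamma$. In particular it does not depend on $A$, which is taken sufficiently large. Put $\Sigma_0=\Theta_0^{-1}$ and $E=h\tau=p/h$. The assumptions give
$$
2A\le\tau\le3h,\qquad h\to\infty,\qquad \rho^2p\le E.
$$

### B.1 Reduction to a deterministic function

Write $nS=X^{\mathsf T}X$ with $X=fB^{\mathsf T}+G\Sigma_0^{1/2}$, where $f$ now has $q$ columns. Rotate $f$ so that its first $q$ rows are $(f^{\mathsf T}f)^{1/2}$ and its other rows vanish. Then
$$
S=\tilde B\tilde B^{\mathsf T}+\Sigma_0+V,
$$
where $n(\Sigma_0+V)$ is Wishart with scale $\Sigma_0$ and $n-1-q$ degrees of freedom. With probability tending to 1, the entries of $\tilde B-B$ are uniformly $o(1)$, and (A.2) and Bernstein's inequality give
$$
\|V\|\le CA^{-1/2},\qquad \max_{i,j}|V_{ij}|\le C\rho/A.
$$
Thus $\tilde B$ satisfies the assumptions on $B$ with $2\gamma$ in place of $\gamma$, and we rename it $B$.

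Let $\mathcal G$ be the support of $\Theta_0$, including the diagonal. For positive definite $\Theta$ define
$$
\Psi=\operatorname{tr}(\Sigma_0\Theta)-\log\det(\Sigma_0\Theta)-p,\qquad U=\Psi+\sqrt{p\Psi},\qquad P'=\sum_{(i,j)\notin\mathcal G}|\Delta_{ij}|.
$$
The eigenvalues $\lambda_j$ of $\Sigma_0\Theta$ satisfy $\sum_j(\sqrt{\lambda_j}-1)^2\le\Psi$ and $|\lambda_j-1|\le(\sqrt{\lambda_j}-1)^2+2|\sqrt{\lambda_j}-1|$. By von Neumann's trace inequality, every $M$ of rank at most $r$ therefore satisfies
$$
|\operatorname{tr}M(\Theta-\Theta_0)|\le C\|M\|\big(\Psi+\sqrt{r\Psi}\big). \tag{B.1}
$$

First take $M$ to be the sign pattern of $\Theta-\Theta_0$ on $\mathcal G$, which has norm at most $\gamma$. This gives the first of the bounds
$$
\sum_{\mathcal G}|(\Theta-\Theta_0)_{ij}|\le CU,\qquad \sum_{\mathcal G}|(\Delta-\Delta_0)_{ij}|\le CU. \tag{B.2}
$$
The second follows from the first. Indeed, the degrees in $\mathcal G$ are bounded, and $\Delta_{ij}$ is a bounded function of $(\Theta_{ij},\theta_i,\theta_j)$ which is uniformly Lipschitz near their values at $\Theta_0$.

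Next let $R=\{i:\theta_i>2\gamma\}$ and $L=R^c$, and take $M$ to be the coordinate projection onto $R$. Then $\sum_R\theta_i\le C(\Psi+\sqrt{|R|\Psi})$. As $|R|\le\sum_R\theta_i$, this implies
$$
|R|\le\sum_{i\in R}\theta_i\le C\Psi. \tag{B.3}
$$

The $L\times L$ block of $V$ contributes at most $C\rho(P'+U)/A$ to $|\operatorname{tr}V(\Theta-\Theta_0)|$. The rest of $V$ has rank at most $2|R|$ and norm at most $2\|V\|$. By (B.1) and (B.3), it contributes at most $CA^{-1/2}\Psi$.

Up to an additive constant, $F$ equals
$$
J=J_0+\operatorname{tr}V(\Theta-\Theta_0)+\rho\sum_{\mathcal G}\big(|\Delta_{ij}|-|(\Delta_0)_{ij}|\big),\qquad J_0=\Psi+\operatorname{tr}(B^{\mathsf T}\Theta B)+\rho P'.
$$
Since $\rho\to0$ and $\rho^2p\le E$, we have shown that, for all $\Theta$,
$$
|J-J_0|\le CA^{-1/2}(\Psi+\rho P')+C\rho U\le\tfrac12J_0+CE. \tag{B.4}
$$
The function $\Psi$ has compact sublevel sets, so a solution exists.

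### B.2 An upper bound on the minimum

Choose a set $K$ of $\lceil h\rceil$ indices with $B_K^{\mathsf T}B_K\succeq(h/C)I$, where $B_K$ consists of the rows in $K$. Such a set exists because, for uniformly random $K$, this matrix has mean $|K|B^{\mathsf T}B/p$ and entries of variance $O(h)$.

Put $K'=K^c$ and $N=B_{K'}(B_K^{\mathsf T}B_K)^{-1}B_K^{\mathsf T}$. Then $N$ has rank at most $q$, its entries are $O(1/h)$, and $NB_K=B_{K'}$. Listing $K'$ first, take
$$
\Theta=\begin{pmatrix}I&-N\\0&I\end{pmatrix}^{\mathsf T}\begin{pmatrix}(\Theta_0)_{K'K'}&0\\0&\tau I\end{pmatrix}\begin{pmatrix}I&-N\\0&I\end{pmatrix}.
$$
We bound the three terms of $J_0$.

First, $\operatorname{tr}(B^{\mathsf T}\Theta B)=\tau\|B_K\|_F^2\le CE$.

Second, $\Theta$ agrees with $\Theta_0$ on $K'\times K'$, the entries of $\Theta_{K'K}$ are $O(1/h)$, and $\tau\le\theta_i\le C\tau$ on $K$. The entries of $\Delta_{K'K}$ are thus $O(p^{-1/2})$, and $\rho P'\le C\rho(h\sqrt p+h^2)\le CE$.

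Third, $\det\Theta\ge\det\Theta_0$ by Fischer's inequality, since $\tau\ge\gamma$. So $\Psi\le\operatorname{tr}\Sigma_0(\Theta-\Theta_0)$, which is at most $\gamma$ times the nuclear norm of $\Theta-\Theta_0$. The block $\Theta_{KK}$ has trace $O(E)$. The block $\Theta_{K'K}$ has rank at most $q$ and Frobenius norm $O(\sqrt E)$. The corresponding blocks of $\Theta_0$ have nuclear norm $O(h)$. Hence $\Psi\le CE$.

By (B.4), every solution therefore has $J_0\le CE$.

### B.3 The hubs

Let $\Theta$ be a solution. From $J_0\le CE$ and $\tau\le3h$ we get
$$
U+P'\le Cp/\sqrt\tau=Ch\sqrt p. \tag{B.5}
$$
With (B.2), this proves (b).

Let $b$ be the first column of $B$, and let $v_i$ be unit vectors with Gram matrix $\Delta$. Put $z=\sum_{j\in L}b_j\xi_jv_j$ and $z'=\sum_{i\in R}b_i\xi_iv_i$. Since $|R|\le CE=o(p)$ and $\tau\ge2A$ is large,
$$
|z|^2\ge b_L^{\mathsf T}(\Theta_0)_{LL}b_L-C(U+P')\ge p/C.
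$$
However, $|z+z'|^2=b^{\mathsf T}\Theta b\le CE=o(p)$. Therefore $-\langle z,z'\rangle\ge p/C$, and so $\sum_{i\in R}\xi_id_i\ge p/C$.

Write $d_i=\langle v_i,\sum_j\operatorname{sign}(\Delta_{ij})v_j\rangle$, where the sum is over the neighbours of $i$. The Cauchy–Schwarz inequality gives
$$
d_i^2\le\gamma\deg(i)+P'. \tag{B.6}
$$
Put $x_i=\xi_i/\sqrt\tau$ and $s_i=d_i/\sqrt p$. Using (B.3), (B.5), (B.6) and $\sum_Rd_i\le\gamma|R|+P'$, we have
$$
\sum_Rx_is_i\ge h/C,\qquad \sum_Rx_i^2\le Ch,\qquad \sum_Rs_i\le Ch,\qquad \max_is_i\le C.
$$
In the first sum, the indices with $x_i<\eta$ contribute at most $C\eta h$, and those with $s_i<\eta$ contribute at most $C\sqrt\eta\,h$. For a sufficiently small constant $\eta$, the set $H=\{i\in R:x_i\ge\eta,\ s_i\ge\eta\}$ thus satisfies
$$
h/C\le\sum_Hx_is_i\le C\sqrt{|H|h}.
$$
Hence $|H|\ge h/C$. For $i\in H$, (B.5) and (B.6) give $\gamma\deg(i)\ge(\eta^2-CA^{-1/2})p$. As $\eta$ does not depend on $A$, taking $A$ large proves (a). ∎

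## C Proof of Proposition 3.1

Here $C$ depends only on $\beta$, and $D$, $\Phi$ and $E$ are as in Appendix A with $c=1$.

**(a)** Put $\Psi=\operatorname{tr}(\Sigma\Theta)-\log\det(\Sigma\Theta)-p$ and $\ell=\log\det\Sigma=\log(1+\beta^2p)$. The value of $P$ at $\Sigma^{-1}$ is at most $p$, so a solution has $\Psi+\rho P\le\rho p$. Since $P\ge p-\mathbf 1^{\mathsf T}\Delta\mathbf 1$,
$$
\Psi\le\rho\min\{p,\ \mathbf 1^{\mathsf T}\Delta\mathbf 1\}.
$$
We also have $D+\Phi+\beta^2\mathbf 1^{\mathsf T}\Theta\mathbf 1=\Psi+\ell$. As $\operatorname{tr}\Delta=p$, the quantity $D$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $\Delta$, so $\|\Delta\|\le2+2D$. Hence
$$
\mathbf 1^{\mathsf T}\Delta\mathbf 1\le2\,\mathbf 1^{\mathsf T}\Theta\mathbf 1+2\|\Delta\|\sum_i(\xi_i-1)^2\le C(\Psi+\ell)^2.
$$
The two displays give $\Psi\le C\rho^2p\,\Psi+C\rho\ell^2$. For small $\kappa$ it follows that $\Psi\le C\rho\ell^2\to0$. Thus $\|\Sigma^{1/2}\Theta\Sigma^{1/2}-I\|_F\to0$, and the claim follows because $\Sigma\succeq I$.

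**(b)** Sections A.2 to A.6 apply with $W=I$, $b=\beta\mathbf 1$, $\varepsilon=0$ and $a=\tau^{1/4}$. By (A.13), the set $\{i:\theta_i>\tau/2\}$ has $k=(1+o(1))h$ elements. Permuting the variables gives at least $\binom pk\ge(p/k)^k$ distinct solutions.

**(c)** An exchangeable matrix has the form $\Theta=\theta\Delta$, with $\theta$ a scalar and $\Delta\mathbf 1=\lambda\mathbf 1$ for some $\lambda\in(0,p)$. The optimal $\theta$ is $(1+\beta^2\lambda)^{-1}$, and the objective then equals
$$
g(\lambda)=-\log\lambda-(p-1)\log\frac{p-\lambda}{p-1}+p+p\log(1+\beta^2\lambda)+\rho p|1-\lambda|. \tag{C.1}
$$
If $\rho\le\beta^2/2$ and $p$ is large, $g'$ is negative near zero and positive at $4/(\beta^2p)$. Let $\Theta$ correspond to a zero of $g'$ between these points. Its eigenvalue along $\mathbf 1$ is $O(1/p)$ and its other eigenvalues are $1+O(1/p)$. So $\|\Theta-\Sigma^{-1}\|=O(1/p)$.

All off-diagonal entries of this $\Theta$ are negative. In a neighbourhood of it,
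$$
F=-\log\det\Theta+\operatorname{tr}(\Sigma\Theta)+\rho(p-\alpha^{\mathsf T}\Theta\alpha),\qquad \alpha_i=\theta_i^{-1/2}.
$$
By symmetry the gradient is exchangeable. It is also orthogonal to all exchangeable directions, so it vanishes.

Now differentiate along $\Theta+tM$ at $t=0$, for symmetric $M\ne0$, and put $\nu=\|\Theta^{-1/2}M\Theta^{-1/2}\|_F$. Then
$$
\ddot F=\nu^2-\rho\big(2\ddot\alpha^{\mathsf T}\Theta\alpha+2\dot\alpha^{\mathsf T}\Theta\dot\alpha+4\dot\alpha^{\mathsf T}M\alpha\big).
$$
Since $\|M\|_F\le C\nu$, we have $|\dot\alpha|\le C\nu$ and $\sum_i|\ddot\alpha_i|\le C\nu^2$. The entries of $\Theta\alpha$ are bounded. Also $\alpha^{\mathsf T}\Theta\alpha=p\lambda\le C$, so
$$
|M\alpha|\le\|\Theta\|^{1/2}\nu\,(\alpha^{\mathsf T}\Theta\alpha)^{1/2}\le C\nu.
$$
Therefore $\ddot F\ge(1-C\rho)\nu^2$, which is positive when $\kappa$ is small.

**(d)** Take $\kappa\le\log(1+\beta^2)$. The first two terms of (C.1) sum to $D\ge0$. Further, $\log(1+\beta^2\lambda)+\rho|1-\lambda|\ge\rho$, by concavity on $[0,1]$ and by monotonicity for $\lambda\ge1$. Every exchangeable matrix thus has $F\ge p+\rho p$. By (A.12) and (A.1), $\min F=p+(2+o(1))E=p+o(\rho p)$. ∎
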